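# Staircases for MRF's: Bounding the Expansion Move Error by the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

*Raj, Singh and Zabih reconstruct MR images by minimizing a least squares term plus a discontinuity-preserving prior. Their expansion moves are not submodular, so they give some pixels a midpoint label and bound the resulting error additively. That error can be arbitrarily large relative to the optimal energy. We replace the midpoint by a random staircase of intermediate labels. Suppose that the encoding matrix has full column rank and condition number at most $\kappa\ge5$, and that the separation cost is a monotone metric, such as Potts or truncated $L_1$. We compute in polynomial time a move whose energy is at most $(\kappa+1)/2$ times that of the optimal expansion. Assuming the Unique Games Conjecture and P $\neq$ NP, this constant is the best possible on general weighted neighborhood systems. For twofold Cartesian acceleration we obtain the factor 2 regardless of conditioning. For the Potts model, a randomized method comes within an expected factor $\sqrt2\kappa+2$ of the best image on a given label set.*

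## 1. Introduction

Parallel imaging shortens an MR scan by discarding part of the Fourier data and compensating with several receiver coils [17]. The image must then be recovered from a linear system that amplifies noise. Raj, Singh and Zabih [18] regularize this system with a Markov Random Field (MRF) prior, and minimize the resulting energy with expansion moves [2].

The obstacle is that aliasing couples distant pixels, so a single graph cut cannot find the best expansion. The method of [18] uses the construction of Hammer *et al.* [6] to label some pixels optimally. Each remaining pixel is placed halfway between its two candidate labels. The main theorem of [18] bounds the loss by a quantity that depends on these remaining pixels. It gives no guarantee in advance, and we will see that the loss can be positive when the optimal energy is zero.

This paper determines how good a move can be guaranteed in polynomial time. Suppose the encoding matrix has full column rank and condition number at most $\kappa\ge5$, and the separation cost is a monotone metric. We compute a move $\hat\chi$ with

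$$E(\hat\chi)\le\frac{\kappa+1}{2}\,E(\chi^*),$$

where $\chi^*$ is the optimal expansion. As in [18], the move may use intermediate labels. Under the Unique Games Conjecture (UGC), no smaller factor is achievable on general weighted neighborhood systems unless P = NP. Under the same assumptions, the best factor without intermediate labels is $\kappa^2$.

Section 2 defines the problem, and section 3 reviews the method of [18]. Section 4 presents our algorithm and its analysis, including a bound against the global minimum. Section 5 proves the lower bounds, and section 6 compares the guarantees.

## 2. The reconstruction problem

The energy of an image $\mathbf x\in\mathbb R^n$ is $E=D+G$, where

$$D(\mathbf x)=\|\mathbf y-H\mathbf x\|^2,\qquad G(\mathbf x)=\sum_{(p,q)\in\mathcal N_s}w_{pq}V(x_p-x_q).\tag{1}$$

The encoding matrix $H$ is real; complex measurements can be split into real and imaginary parts. The neighborhood system $\mathcal N_s$ and the weights $w_{pq}\ge0$ are arbitrary.

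We assume throughout that $V$ is a *monotone metric*. This means that $V$ is even, $V(0)=0$, $V$ is non-decreasing on $[0,\infty)$, and $V(u+u')\le V(u)+V(u')$. Examples are the Potts cost $V(u)=1_{u\ne0}$ and the truncated $L_1$ distance. All inputs are rational, and $V$ can be evaluated exactly in polynomial time.

We say that $H$ has *condition number at most $\kappa$* if the input includes a positive diagonal matrix $\Delta$ with

$$\Delta\preceq H^tH\preceq\kappa^2\Delta.\tag{2}$$

A multiple of the identity works for any $\kappa$ exceeding the ratio of the extreme singular values of $H$. Condition (2) is assumed except where we say otherwise.

We say that $H$ has *acceleration at most $R$* if $H^tH$ is block diagonal, after reordering the pixels, with blocks of size at most $R$. This holds for $R$-fold Cartesian undersampling. Only the statements that mention $R$ need it.

### 2.1. Related work

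For diagonal $H^tH$ the optimal expansion is a minimum cut, and the Potts energy can be approximated within a factor of 2 [2, 11]. For general $H$ there is an immediate baseline. Expand $D$ about the least squares solution, and replace $H^tH$ by $\kappa^2\Delta$. This restores submodularity and loses a factor $\kappa^2$. We know of no better published factor for general $H$.

Methods for non-submodular moves [5, 19] and iterative Potts solvers [10] provide partial optimality, descent or convergence, but no approximation ratio. Xu and Fan [22] combine gradient steps with expansion moves and bound the recovery error. They allow underdetermined systems, which we do not, but they need a restricted isometry property. Condition number bounds are known for the different problem of sparse regression [1, 20], and Lin, Mirrokni and Woodruff [13] recently proved a conditional lower bound there.

We use several known ideas:

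- Our relaxation combines diagonal convexification [7] with the Lovász extension [14].
- Our global bound averages independent samples, as in Maurey's method (see [20]), drawn by the roundings of [3, 11].
- Our lower bounds compare symmetric with asymmetric solutions, as in the symmetry gap method of Ene, Vondrák and Wu [4]. They assemble partial cuts recursively, as Trevisan does [21].

The new ingredients are the staircase that attains $(\kappa+1)/2$ and the reduction that matches it. A proof of the UGC [8] has been announced [16]; we keep the conjecture as an explicit hypothesis.

## 3. Expansion moves via graph cuts

Fix a current image $\mathbf x$ and a label $\alpha$. An *expansion* is an image $\chi$ with $\chi_p\in\{x_p,\alpha\}$ for all $p$. Restricted to expansions, the terms of $G$ are submodular by the triangle inequality. The cross terms of $D$ need not be.

The construction of [6] minimizes, with one graph cut, an energy $\tilde E(\chi,\bar\chi)$ over pairs of expansions. It is built term by term:

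- A single-pixel or submodular term is averaged over $\chi$ and $\bar\chi$.
- A non-submodular term on $p,q$ is averaged over $(\chi_p,\bar\chi_q)$ and $(\bar\chi_p,\chi_q)$.

Thus $\tilde E(\chi,\chi)=E(\chi)$. Let $\mathcal I$ be the set of *inconsistent* pixels, where the minimizing pair disagrees. By *persistence* [6], some optimal expansion $\chi^*$ agrees with the pair outside $\mathcal I$.

The algorithm of [18] returns $\chi_{\rm mid}=(\chi+\bar\chi)/2$. For unit weights and normalized coils, its guarantee is $E(\chi_{\rm mid})-E(\chi^*)\le C$, where $\lambda=\max V$ and

$$C=-\sum_{p\in\mathcal I}\Big(\frac{x_p-\alpha}2\Big)^2+\frac12\sum_{p,q\in\mathcal I}|(x_p-\alpha)(x_q-\alpha)|+\lambda|\mathcal N(\mathcal I)|.\tag{3}$$

Here $\mathcal N(\mathcal I)$ is the set of interacting pairs that meet $\mathcal I$.

Write $A=H^tH$, $\chi=\mathbf m+\mathbf e$ and $\bar\chi=\mathbf m-\mathbf e$. Expanding the products shows that the data part of $\tilde E$ is

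$$D(\mathbf m)+\sum_pA_{pp}e_p^2+2\sum_{p<q}\pm A_{pq}e_pe_q,\tag{4}$$

with a minus sign for the non-submodular terms.

This lets us see that the midpoint rule has no finite approximation ratio. Take three pixels, with $G=0$, $\mathbf x=0$, $\alpha=1$ and $\mathbf y=H(1,0,0)^t$. Let $A$ have diagonal entries 1 and off-diagonal entries $4/5$, so its eigenvalues are $1/5,1/5,13/5$. The optimal expansion has energy 0. Expression (4) is non-negative if at most two pixels are inconsistent, and it equals $-1/10$ at $\mathbf m=\mathbf e=(\frac12,\frac12,\frac12)$. So all three pixels are inconsistent, and $E(\chi_{\rm mid})=7/20$.

We seek a guarantee of the following form. A real image $\hat\chi$ is an *$(a,b)$-move* if

$$E(\hat\chi)\le aD(\chi)+bG(\chi)\quad\text{for every expansion }\chi.$$

An $(a,a)$-move is one that comes within a factor $a$ of the optimal expansion.

## 4. Our energy minimization method

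Put $d_p=\alpha-x_p$. For $\mathbf t\in[0,1]^n$, let $\mathbf x(\mathbf t)$ be the image with entries $x_p+t_pd_p$. For $\sigma\in[0,1)$, let $\chi^\sigma$ be the expansion that gives $\alpha$ to the pixels with $t_p>\sigma$. Define

$$F(\mathbf t)=D(\mathbf x(\mathbf t))+\sum_p\Delta_pd_p^2\,t_p(1-t_p),\qquad \bar G(\mathbf t)=\int_0^1G(\chi^\sigma)\,d\sigma.$$

For binary $\mathbf t$, these equal $D$ and $G$ at the expansion $\mathbf x(\mathbf t)$.

The function $F$ is convex because $H^tH\succeq\Delta$. A submodular term in two binary variables is an affine function plus a non-negative multiple of $|t_p-t_q|$, and its contribution to $\bar G$ is given by the same formula. Hence minimizing $aF+b\bar G$ over $[0,1]^n$ is a convex quadratic program, which can be solved exactly in polynomial time [12]. Its minimum is at most $aD(\chi)+bG(\chi)$ for every expansion $\chi$.

We cannot simply return $\mathbf x(\mathbf t)$, since the prior may charge heavily for small differences. We round it as follows.

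A *staircase of rate $b\ge1$* is specified by a non-decreasing profile $v:\mathbb R\to[0,1]$, with $v(\sigma)=0$ for $\sigma<0$ and $v(\sigma)=1$ for $\sigma\ge1-1/b$. Draw $\theta$ uniformly from $[0,1)$, and call the points $(\theta+j)/b$, $j\in\mathbb Z$, *thresholds*. Set $\phi(t)=v(\sigma)$, where $\sigma$ is the largest threshold strictly below $t$. This $\sigma$ is uniform on $[t-1/b,t)$. Note that $\phi(0)=0$ and $\phi(1)=1$.

Our algorithm solves the quadratic program, applies the same $\phi$ to every coordinate, and returns $\mathbf x(\phi(\mathbf t))$.

### 4.1. Error analysis

The analysis has two parts. First we reduce the error of the whole move to an inequality in one variable. Then we design staircases that satisfy it.

**Lemma 1** *Let $a\ge1$. Suppose a staircase of rate $b$ satisfies*

$$\mathbb E(\phi(t)-\zeta)^2\le a\Big[(t-\zeta)^2+\frac{t(1-t)}{\kappa^2}\Big]\quad\text{for all }t\in[0,1],\ \zeta\in\mathbb R.\tag{5}$$

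*Then for every $\mathbf t$, the image $X=\mathbf x(\phi(\mathbf t))$ satisfies $\mathbb E\,D(X)\le aF(\mathbf t)$ and $\mathbb E\,G(X)\le b\bar G(\mathbf t)$.*

PROOF: Let $\sigma_1<\sigma_2<\cdots$ be the thresholds in $[0,1)$, and put $c_j=v(\sigma_j)-v(\sigma_j-1/b)$. The $c_j$ are non-negative and sum to 1, and $X=\sum_jc_j\chi^{\sigma_j}$. Since $V$ is a monotone metric,

$$V\Big(\sum_jc_ju_j\Big)\le\sum_jV(c_ju_j)\le\sum_jV(u_j)$$

for any reals $u_j$. Therefore

$$G(X)\le\sum_jG(\chi^{\sigma_j}).\tag{6}$$

The thresholds have density $b$, so the right side has expectation $b\bar G(\mathbf t)$.

Now let $\beta(t)=\mathbb E\phi(t)-t$. If $a>1$, taking $\zeta=t-\beta(t)/(a-1)$ in (5) gives

$$\operatorname{Var}\phi(t)+\frac a{a-1}\beta(t)^2\le\frac a{\kappa^2}\,t(1-t).\tag{7}$$

If $a=1$, letting $\zeta\to\pm\infty$ shows that $\beta=0$. In that case (7) and the display below hold with the terms containing $a/(a-1)$ omitted.

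Write $\mathbf m=\mathbf x(\mathbf t)$. We use $\|\mathbf u+\mathbf u'\|^2\le a\|\mathbf u\|^2+\frac a{a-1}\|\mathbf u'\|^2$, and then (2):

$$\begin{aligned}
\mathbb E\,D(X)&=D(\mathbb EX)+\mathbb E\|H(X-\mathbb EX)\|^2\\
&\le aD(\mathbf m)+\frac a{a-1}\|H(\mathbb EX-\mathbf m)\|^2+\mathbb E\|H(X-\mathbb EX)\|^2\\
&\le aD(\mathbf m)+\kappa^2\sum_p\Delta_pd_p^2\Big[\frac a{a-1}\beta(t_p)^2+\operatorname{Var}\phi(t_p)\Big].
\end{aligned}$$

By (7), this is at most $aF(\mathbf t)$. ■

#### 4.1.1 Bounding the expansion move error

The obvious staircase has equal steps and no bias.

**Lemma 2** *For every integer $k\ge1$, the staircase $\phi(t)=\lceil kt-\theta\rceil/k$ has rate $k$ and satisfies (5) with $a=\max\{1,\kappa^2/k\}$.*

PROOF: Its profile is $(\lfloor k\sigma\rfloor+1)/k$, clipped to $[0,1]$. The variable $Z=k\phi(t)$ has mean $kt$ and takes values in $\{j,j+1\}$, where $j=\lfloor kt\rfloor$. A binomial variable $Z'$ with parameters $k,t$ has the same mean. Since $Z'$ is an integer,

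$$\mathbb E(Z'-j)(Z'-j-1)\ge0=\mathbb E(Z-j)(Z-j-1).$$

Hence $\operatorname{Var}Z\le\operatorname{Var}Z'=kt(1-t)$. So $\operatorname{Var}\phi(t)\le t(1-t)/k$, and (5) follows. ■

Taking $k$ near $\kappa$ gives a factor near $\kappa$. To halve it we use a biased staircase, whose first and last steps are about half the height of the others.

**Lemma 3** *For $\kappa\ge5$, there is a staircase of rate $b=(\kappa+1)/2$ that satisfies (5) with $a=(\kappa+1)/2$.*

PROOF: Let $s=(\kappa-2)/(\kappa-3)\in(1,\frac32]$. Take $v(\sigma)=\psi((\kappa+1)\sigma)/\kappa$, where

$$\psi(\tau)=\begin{cases}
0&\tau<0,\\
1&0\le\tau\le1,\\
1+s(\tau-1)&1\le\tau\le\kappa-2,\\
\kappa-1&\kappa-2\le\tau<\kappa-1,\\
\kappa&\tau\ge\kappa-1.
\end{cases}$$

Put $u=(\kappa+1)t$ and $z=u-\kappa\zeta$. After multiplication by $2\kappa^2$, inequality (5) reads $Q(u,z)\ge0$, where

$$Q(u,z)=(\kappa+1)z^2-2uz+u-\int_{u-2}^u(\psi(\tau)-u+z)^2\,d\tau.$$

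We must prove this for $0\le u\le\kappa+1$ and all $z$. Since $\psi(\kappa-1-\tau)=\kappa-\psi(\tau)$ almost everywhere,

$$Q(\kappa+1-u,1-z)=Q(u,z).\tag{8}$$

*Case $0\le u\le1$.* The integral is $(2-u)(z-u)^2+u(z-u+1)^2=2z^2-2uz+u$. So $Q=(\kappa-1)z^2\ge0$.

*Case $u=1+h$ with $0\le h\le1$.* The sloping part of $\psi$ adds $sh^2(z-h)+s^2h^3/3$ to the previous expression for the integral. So

$$Q=(\kappa-1)z^2-sh^2z+s(1-s/3)h^3.$$

The discriminant is non-positive, because $sh\le\frac32<8\le4(\kappa-1)(1-s/3)$.

*Case $u=1+h$ with $1\le h\le2$.* The integral is $2(z-h)^2+sh^2(z-h)+s^2h^3/3$. Put

$$\epsilon=s-1\in(0,\tfrac12],\qquad B_0=h^2-2h+2,\qquad C_0=1+h-2h^2+\tfrac23h^3.$$

Then $\kappa-1=(1+2\epsilon)/\epsilon$, and

$$Q=\frac{1+2\epsilon}{\epsilon}z^2-(B_0+\epsilon h^2)z+C_0+\frac{(\epsilon-\epsilon^2)h^3}3.$$

The discriminant is non-positive exactly when

$$\Pi(\epsilon)=4(1+2\epsilon)\Big(C_0+\frac{(\epsilon-\epsilon^2)h^3}3\Big)-\epsilon(B_0+\epsilon h^2)^2\ge0.$$

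For fixed $h$, the polynomial $\Pi$ is concave on $[0,\frac12]$, since

$$\Pi''(\epsilon)=-4h^2\big(h^2-\tfrac83h+2\big)-\epsilon(16h^3+6h^4)<0.$$

So it suffices to check the endpoints. With $w=h-1\ge0$ we have $C_0=\frac23-w+\frac23w^3\ge\frac{2-\sqrt2}3$, which gives $\Pi(0)>0$. At the other end,

$$\Pi(\tfrac12)=\tfrac38(2-h)^2(4+12h-3h^2)\ge0.$$

*Case $3\le u\le\kappa-2$.* Here $\psi$ is affine on the whole range of integration. Substituting $\tau=u+\tau'$ makes the integrand the square of an affine function of $u$, so $Q$ is concave in $u$. It is non-negative at $u=3$ by the previous case, and at $u=\kappa-2$ by (8).

The remaining range $u\ge\kappa-2$ follows from (8). ■

**Theorem 1** *Let $V$ be a monotone metric, and let $H$ have condition number at most $\kappa$. The following can be computed in deterministic polynomial time.*

1. *If $\kappa\ge5$, a move $\hat\chi$ with $E(\hat\chi)-E(\chi^*)\le\frac{\kappa-1}2E(\chi^*)$.*
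2. *For any integer $k\ge1$, a $(\max\{1,\kappa^2/k\},\,k)$-move. For $k=1$ this move is an expansion.*

*In both cases, the label of each pixel $p$ lies between $x_p$ and $\alpha$.*

PROOF: Lemmas 1–3, applied to the minimizer $\mathbf t$ of $aF+b\bar G$, give these bounds in expectation. It remains to choose $\theta$.

Split $[0,1)$ wherever a threshold meets some $t_p$ or a breakpoint of the profile. For both staircases this gives $O(n)$ intervals. Within each interval, the expansions $\chi^{\sigma_j}$ are fixed and $X$ is affine in $\theta$. So $X$ traces a segment, and (6) holds on the closure of that segment with a constant right side.

Minimize the quadratic $D$ on each closed segment, and return the candidate of least energy. Its energy is at most the average over $\theta$ of $D(X)+\sum_jG(\chi^{\sigma_j})$. By the proof of lemma 1, this average is at most $aF(\mathbf t)+b\bar G(\mathbf t)$. ■

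For $\kappa<5$, part 1 can be applied with $\kappa=5$, giving the factor 3. Combining the theorem with persistence gives a bound that is never worse than that of [18]. Let $G_{\mathcal I}$ be the sum of the prior terms that involve an inconsistent pixel.

**Corollary 1** *Let $\chi^*$ be an optimal expansion that agrees with the consistent pixels. We can compute in polynomial time a move $\hat\chi$ with $E(\hat\chi)\le E(\chi_{\rm mid})$ and*

$$E(\hat\chi)-E(\chi^*)\le\min\Big\{(\lceil\kappa^2\rceil-1)\,G_{\mathcal I}(\chi^*),\ \ \frac{\max\{\kappa,5\}-1}2\big(D(\chi^*)+G_{\mathcal I}(\chi^*)\big)\Big\}.$$

PROOF: In the quadratic program, fix $t_p\in\{0,1\}$ at the consistent pixels and replace $G$ by $G_{\mathcal I}$. Rounding preserves the fixed labels, so the omitted terms have the same value in the output and in $\chi^*$. Run part 1 of theorem 1, and part 2 with $k=\lceil\kappa^2\rceil$. Return the best of these two moves and $\chi_{\rm mid}$. ■

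#### 4.1.2 Twofold acceleration

When pixels alias only in pairs, a small change to the algorithm of [18] removes the dependence on $\kappa$.

**Theorem 2** *Let $V$ be a monotone metric, and let $H$ have acceleration at most 2, with no assumption on its rank or conditioning. Then the midpoint rule applied to $D+2G$ gives a $(1,2)$-move, using one graph cut.*

PROOF: Build $\tilde E$ from $D+2G$, keeping the prior terms separate from the cross terms. Let $(\chi,\bar\chi)$ minimize it, and let $\mathbf m$ be the midpoint.

The prior part of $\tilde E$ is $G(\chi)+G(\bar\chi)$, which is at least $G(\mathbf m)$ by the argument for (6). The data part is (4). Each block of $A$ has size at most 2, so it stays positive semidefinite when its off-diagonal entry changes sign. Hence (4) is at least $D(\mathbf m)$. For every expansion $\chi'$ we conclude that

$$E(\mathbf m)\le\tilde E(\chi,\bar\chi)\le\tilde E(\chi',\chi')=D(\chi')+2G(\chi').\qquad■$$

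#### 4.1.3 Bounding the global error

Approximate moves do not automatically inherit the global guarantee of [2]. We obtain one directly, by relaxing all labels at once.

Let $\mathcal L$ be an explicit finite set of labels. The standard relaxation has a distribution $\pi_p$ on $\mathcal L$ for each pixel. For each pair of neighbors it has a joint distribution $\pi_{pq}$ with marginals $\pi_p,\pi_q$. A *rounding with factor $\rho$* is a randomized polynomial-time procedure that produces an image $X$ with

$$X_p\sim\pi_p,\qquad\mathbb E\,V(X_p-X_q)\le\rho\sum_{i,j}\pi_{pq}(i,j)V(i-j).$$

Such roundings exist with $\rho=2$ for the Potts cost [11], and with $\rho=2+\sqrt2$ for the truncated $L_1$ distance on an interval of integers [3].

**Theorem 3** *Let $V$ be a monotone metric that has a rounding with factor $\rho\ge1$, and let $H$ have condition number at most $\kappa$. For any integer $k\ge1$, in time polynomial in $k$ and the input size, we can sample a real image $\hat{\mathbf x}$ with*

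$$\mathbb E\,E(\hat{\mathbf x})\le\max\{1,\kappa^2/k\}\,D(\mathbf z)+\rho k\,G(\mathbf z)\quad\text{for all }\mathbf z\in\mathcal L^n.$$

*Taking $k=\lceil\kappa/\sqrt\rho\,\rceil$ gives the factor $\sqrt\rho\,\kappa+\rho$.*

PROOF: Let $m_p$ be the mean of $\pi_p$, and define

$$F(\pi)=D(\mathbf m)+\sum_p\Delta_p\Big(\sum_i\pi_p(i)\,i^2-m_p^2\Big),\qquad\bar G(\pi)=\sum_{(p,q)\in\mathcal N_s}w_{pq}\sum_{i,j}\pi_{pq}(i,j)V(i-j).$$

By (2), $F$ is a convex quadratic. At point masses, $F$ and $\bar G$ agree with $D$ and $G$. Put $a=\max\{1,\kappa^2/k\}$ and minimize $aF+\rho k\bar G$. (We may first replace $\rho$ by a rational upper bound if it is irrational; see the note below.)

Let $\hat{\mathbf x}$ be the average of $k$ independent roundings of the minimizer. The argument for (6) gives $\mathbb E\,G(\hat{\mathbf x})\le\rho k\bar G(\pi)$. By independence and (2),

$$\mathbb E\,D(\hat{\mathbf x})=D(\mathbf m)+\frac1k\mathbb E\|H(X-\mathbf m)\|^2\le D(\mathbf m)+\frac{\kappa^2}k\sum_p\Delta_p\operatorname{Var}X_p\le aF(\pi).$$

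Adding the two bounds proves the claim. ■

Exact computation needs rational coefficients, so theorem 3 is to be read with $\rho$ rational. For the truncated $L_1$ distance, any rational $\rho>2+\sqrt2$ will do.

## 5. Lower bounds

All instances in this section use the Potts cost on a weighted neighborhood system, with $\mathbf x=0$ and $\alpha=1$. The expansions are then exactly the binary images. So the lower bounds also apply to the global problem with $\mathcal L=\{0,1\}$.

**Theorem 4** *Assume the UGC and P $\ne$ NP. Fix rationals $\kappa>1$ and $a,b\ge1$, and consider instances with $I\preceq H^tH\preceq\kappa^2I$. In each of the following cases, no polynomial-time algorithm computes $(a,b)$-moves.*

1. *$a+b<\kappa+1$.*
2. *$a=1$ and $b<\kappa^2$.*
3. *$b<2-2a/\kappa^2$, even with acceleration at most 2.*
4. *$432\,ab\le\kappa^2-1$, even with acceleration at most 3.*
5. *$a<\kappa^2$, and the output is required to be an expansion.*

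*In cases 1–4 the output may use arbitrary intensities.*

### 5.1. From symmetry to hardness

We use the following consequence of [9, 15]. Assume the UGC, and fix a sufficiently small $\epsilon>0$. For a graph of total edge weight 1, it is NP-hard to distinguish between two cases: some cut leaves weight at most $\epsilon$ uncut, or every cut leaves weight at least $\sqrt\epsilon/2$ uncut.

We may assume that all weighted degrees are equal. To arrange this, first round to a multigraph of polynomial size. (The constant in [9] is $2/\pi>1/2$, which absorbs the rounding.) Then replace each vertex $u$ by $\deg u$ clones, and spread the weight of each edge evenly over the corresponding pairs of clones. A cut of the new graph has the expected value of a random cut of the old one, so the optimum is unchanged.

A *gadget* is a fixed Potts instance $E_0=D_0+G_0$ on a pixel set $P$, together with commuting involutions $\gamma_1,\dots,\gamma_r$ of $P$ that preserve $D_0$ and $G_0$. An image $z$ on $P$ is *symmetric* if $z\circ\gamma_i=z$ for all $i$.

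**Lemma 4** *Let $\Lambda$ be $\mathbb R$ or $\{0,1\}$. Suppose that every symmetric $z\in\Lambda^P$ has $E_0(z)\ge S$, while some binary $z^*$ has $aD_0(z^*)+bG_0(z^*)<S$. Assume the UGC and P $\ne$ NP. Then no polynomial-time algorithm computes $(a,b)$-moves with labels in $\Lambda$, even when $H$ is a direct sum of copies of the gadget's matrix.*

PROOF: Suppose there is such an algorithm. Take $S$ rational, and write $aD_0(z^*)+bG_0(z^*)=S-2\delta$. Consider a graph as above, with a cut $c$ that leaves weight at most $\epsilon$ uncut. We will find a cut that leaves $O(\epsilon\log(1/\epsilon))$ uncut, where the implied constant depends only on the gadget and on $a,b$. For small $\epsilon$, this distinguishes the two cases.

We assign vertices to sides in rounds. Let $U$ be the set of unassigned vertices, and let $N=|U|$.

*The instance.* Make one copy of the gadget for each $\mathbf u\in U^r$. A *line in direction $i$* consists of the $N$ copies obtained by varying $u_i$ alone. There are $rN^{r-1}$ lines.

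Suppose that $\mathbf u,\mathbf u'$ lie on a line in direction $i$, and that $u_iu_i'$ is an edge of weight $\omega$. For every $p\in P$, link the pixels $(\mathbf u,p)$ and $(\mathbf u',\gamma_ip)$ by a Potts edge of weight $\mu\omega$, where

$$\mu=\frac{\delta N}{b\,r\,|P|\,\epsilon}.$$

*A good expansion.* View $c$ as a map to $\{0,1\}$, and label copy $\mathbf u$ by $z^*\circ\gamma_1^{c(u_1)}\circ\cdots\circ\gamma_r^{c(u_r)}$. Links that come from cut edges cost nothing. The other links cost at most $rN^{r-1}|P|\mu\epsilon=\delta N^r/b$. Therefore the algorithm returns an image of energy at most $(S-\delta)N^r$. In particular, at least $\delta N^r/S$ copies are not symmetric.

*A good line.* On a line $\ell$ in direction $i$, write $z_u$ for the returned image of the copy with $u_i=u$. Let $n_\ell$ count the vertices $u$ with $z_u\ne z_u\circ\gamma_i$. Let $\omega_\ell$ be the weight of the edges $uu'$ within $U$ for which $z_u\ne z_{u'}\circ\gamma_i$. Put

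$$\eta=\frac{\delta}{2rS},\qquad K=\frac{Sb|P|}{\delta}.$$

Each non-symmetric copy is counted on some line, so the average of $n_\ell$ is at least $2\eta N$. Since $n_\ell\le N$, at least an $\eta$ fraction of the lines have $n_\ell\ge\eta N$. Also $\mu\sum_\ell\omega_\ell\le SN^r$, so the average of $\omega_\ell$ is at most $K\epsilon$. Hence some line has both $n_\ell\ge\eta N$ and $\omega_\ell\le K\epsilon/\eta$. We find it by enumeration.

*A partial cut.* On this line, assign each $u$ with $z_u\ne z_u\circ\gamma_i$ to a side, according to which of these two images is lexicographically larger. Consider an edge $uu'$ within $U$ that is not counted in $\omega_\ell$. It has $z_u=z_{u'}\circ\gamma_i$ and $z_{u'}=z_u\circ\gamma_i$. So either neither endpoint is assigned, or they are assigned to opposite sides.

After $T=\lceil\eta^{-1}\ln(1/\epsilon)\rceil$ rounds, at most an $\epsilon$ fraction of the vertices remain. Assign them arbitrarily; the edges among them weigh at most $\epsilon$, since the degrees are equal. Every other uncut edge was counted in $\omega_\ell$ in the first round that assigned one of its endpoints. The total uncut weight is thus at most $\epsilon+TK\epsilon/\eta=O(\epsilon\log(1/\epsilon))$. ■

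For randomized algorithms whose guarantee holds in expectation, the same conclusion follows unless NP $\subseteq$ BPP. Markov's inequality and repetition give the guarantee with high probability for slightly larger $a,b$, and the hypothesis of the lemma is a strict inequality.

### 5.2. The gadgets

It is convenient to allow pixels that are *pinned* to a value $c\in\{0,1\}$ and fixed by the involutions. To simulate one, use $M$ pixels with data terms $(z_p-c)^2$, joined by Potts edges of weight $S$. Attach the original edges to the first of them.

For any $S'<S$ and large $M$, every symmetric image still has energy at least $S'$. Otherwise there would be symmetric images of energy below $S'$ for arbitrarily large $M$. In these images the $M$ pixels share a value that tends to $c$. The other intensities stay bounded, since the gadget's matrix has full column rank. The energy is lower semicontinuous, so a limit point is a symmetric image that obeys the pins and has energy at most $S'$. This is a contradiction.

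Thus lemma 4 applies to gadgets with pins. The extra pixels form blocks of size 1 in $H^tH$, with entry 1.

PROOF OF THEOREM 4: *Cases 1–3 and 5.* Let $P=\{0,1\}^r$, and let $\gamma_i$ flip bit $i$. Write $\bar z$ for the mean of $z$, and $J$ for the all-ones matrix. For a rational $\zeta>0$, take $H_0=I+(\kappa-1)2^{-r}J$ and $\mathbf y=\kappa\zeta\mathbf 1$. The singular values of $H_0$ are 1 and $\kappa$, and

$$D_0(z)=\sum_p(z_p-\bar z)^2+2^r\kappa^2(\bar z-\zeta)^2.$$

Join every pixel, with weight $\kappa^2\zeta^2$, to one additional pixel pinned to 0.

A symmetric image is constant on $P$. If the constant is 0, the data term is $S=2^r\kappa^2\zeta^2$. Otherwise the prior term is $S$. A binary image with a fraction $t$ of ones satisfies the hypothesis of lemma 4 if

$$a\big[t(1-t)+\kappa^2(t-\zeta)^2\big]+b\,t\,\kappa^2\zeta^2<\kappa^2\zeta^2.\tag{9}$$

Any dyadic $t\in(0,1)$ is available for a suitable $r$.

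- For case 1, take $\zeta=1/\kappa$. At $t=1/(\kappa+1)$, inequality (9) reads $(a+b)/(\kappa+1)<1$. By continuity it holds at a nearby dyadic $t$.
- For case 2, take $\zeta=1/b$. Then (9) reads $t(1-\kappa^2/b)+(\kappa^2-1)t^2<0$, which holds for small $t$.
- For case 3, take $r=1$ and $t=\zeta=\frac12$. Then (9) reads $2a+b\kappa^2<2\kappa^2$.
- For case 5, take $r=1$, $\zeta=\frac12$ and $\Lambda=\{0,1\}$, and omit the prior. Both symmetric binary images cost $\kappa^2/2$, while $(1,0)$ costs $1/2$.

*Case 4.* Choose $r$ with $2b\le2^r<4b$. Consider the complete binary tree of depth $r$, whose nodes are bit strings. Give each internal node at depth $j$ a total of $n_j=2^{\lfloor j/2\rfloor}$ blocks of three pixels. The pixels $z_0,z_1,z_2$ of a block represent the node and its two children. With $\mathbf u=(1,-1,-1)^t$, the data term of the block is

$$\Big\|\Big(I+\frac{\kappa-1}3\mathbf u\mathbf u^t\Big)z\Big\|^2=\|z\|^2+\frac{\kappa^2-1}3(z_0-z_1-z_2)^2.$$

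The singular values are again 1 and $\kappa$. Put

$$W=\sum_{j<r}n_j,\qquad W'=\sum_{j<r}\frac{2^j}{n_j},\qquad S=\frac{\kappa^2-1}{3W'}.$$

The prior has three kinds of edges:

- All pixels that represent the same node are joined with weight $S$.
- The pixels of the root are joined, with weight $S$, to a pixel pinned to 1.
- For each leaf, its pixel in the first block of its parent is joined, with weight $S/2^r$, to a pixel pinned to 0.

Let $\gamma_i$ flip bit $i$ of every string that has one. This induces symmetries of the gadget.

Suppose a symmetric image has energy below $S$. Then all pixels representing nodes at depth $j$ share a value $\xi_j$, with $\xi_0=1$ and $\xi_r=0$. Hence $\sum_{j<r}2^j(\xi_j-2\xi_{j+1})=1$. By Cauchy–Schwarz,

$$D_0\ge\frac{\kappa^2-1}3\sum_{j<r}n_j2^j(\xi_j-2\xi_{j+1})^2\ge\frac{\kappa^2-1}{3W'}=S,$$

which is a contradiction.

Now let $z^*$ be the indicator of one root-to-leaf path. Then $D_0(z^*)=2W$ and $G_0(z^*)=S/2^r$. Summing geometric series gives $WW'<\sqrt2\cdot2^r/(\sqrt2-1)^2<9\cdot2^r$. Therefore

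$$\frac{aD_0(z^*)+bG_0(z^*)}S=\frac{6aWW'}{\kappa^2-1}+\frac b{2^r}<\frac{216\,ab}{\kappa^2-1}+\frac12\le1,$$

and lemma 4 applies. ■

## 6. Comparison with [18]

The bound (3) is additive, and it is known only after the inconsistent pixels have been found. Corollary 1 retains that guarantee and adds bounds that hold in advance. In the example of section 3, where the midpoint rule has positive error, our move has energy 0.

The table summarizes the results. Its last column assumes the UGC and P $\ne$ NP (NP $\not\subseteq$ BPP for randomized algorithms), and refers to general weighted neighborhood systems.

| Problem | Factor achieved | Factors ruled out |
|---|---|---|
| One move, $\kappa\ge5$ | $(\kappa+1)/2$ | below $(\kappa+1)/2$ |
| One move, no intermediate labels | $\kappa^2$ | below $\kappa^2$ |
| One move, loss on the prior only | $\lceil\kappa^2\rceil$ | below $\kappa^2$ |
| One move, $R\le2$, unrestricted $\kappa$ | $2$ | below $2$ |
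| One move, $R\le3$, $\kappa\ge5$ | $(\kappa+1)/2$ | up to $\sqrt{(\kappa^2-1)/432}$ |
| Global minimum, Potts | $\sqrt2\kappa+2$ in expectation | below $(\kappa+1)/2$ |

In this worst-case sense, conditioning is harmless at twofold acceleration, while at threefold acceleration it already forces a loss linear in $\kappa$.

Several questions remain. We have not determined the best constant for $1<\kappa<5$, or for the global problem. Our lower bounds make no claim about the unweighted image grid. Finally, theorem 1 solves a convex quadratic program where [18] needs one graph cut, and we have not evaluated it on scanner data.
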